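# A Short Proof of the Sample Complexity of S- and Non-Rectangular Robust MDPs with General Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Satheesh, Chen, Huang and Huang (2026) on robust Markov decision processes with general policy parameterization. The proof uses one resolvent identity, one random rollout and one scalar recursion. It needs no smoothing by entropy, strong duality, critic, multilevel Monte Carlo or mixing time. Let $h=(1-\gamma)^{-1}$. With the policy oracle specified and priced as in that paper, projected gradient descent uses $\tilde O(\epsilon^{-5}h^{17})$ samples and Frank–Wolfe uses $\tilde O((C_f+h)\epsilon^{-3}h^{10})$. Both bounds improve on the original ones, as does the resulting average-reward bound. We also identify a gap in the original derivation of the oracle's price and examine how far it can be closed.

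## 1 Introduction

A policy trained in one model of its environment is often deployed in another. Robust Markov decision processes (RMDPs) account for this by scoring policies against the worst transition kernel in an uncertainty set (Iyengar, 2005). Satheesh et al. (2026), henceforth [SCHH], handle general policy classes by descending on the kernel while an oracle supplies a best response. Their main result, Theorem 7.1, bounds the sample complexity of two such methods. Much of its proof is a chain of Lipschitz estimates intended to show that entropy regularization makes the best-response value smooth.

> *RQ1: Can the theorem be proved without this smoothness estimate?*

The statistical part of their proof combines a temporal-difference critic, multilevel Monte Carlo (MLMC), mixing-time bounds and a geometric median of means.

> *RQ2: Is a plain sample average enough?*

### 1.1 Challenges and Contributions

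Both answers are yes. Without smoothness, a projected gradient step may increase the objective. However, the objective is a maximum of smooth functions, so the step decreases its Moreau envelope. Gradient dominance then gives a recursion $x_{k+1}\le x_k-x_k^2/B$, and Frank–Wolfe obeys a recursion of the same form.

- **One identity for the kernel.** It yields the gradient, its error term and gradient dominance, for rectangular and non-rectangular sets together.
- **One rollout for the policy.** It yields a bounded unbiased gradient estimator and all the regularity we need in the policy parameter.
- **General policy classes.** The smoothness proof in [SCHH] uses the softmax formula for the unrestricted optimal policy, which a general class need not contain. Smoothness can in fact fail (Example E.2). Our proof covers such classes.

The complete proof is in Appendices A–D. It takes the cost of an oracle call as an input. Section 7 and Appendix E discuss that input.

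| Setting | Iterations, [SCHH] | Iterations, here | Samples, [SCHH] | Samples, here |
|---|---|---|---|---|
| Projected gradient | $\epsilon^{-3}h^{8}$ | $\epsilon^{-3}h^{7}$ | $\epsilon^{-5}h^{18}$ | $\epsilon^{-5}h^{17}$ |
| Frank–Wolfe | $C_f^2\epsilon^{-2}h^2$ | $(C_f+h)\epsilon^{-1}$ | $C_f^2\epsilon^{-4}h^{12}$ | $(C_f+h)\epsilon^{-3}h^{10}$ |

**Table 1.** Discounted guarantees at the same price per oracle call, up to constants and logarithms.

## 2 Related Work

**Gradient Methods for Robust MDPs.** The scheme of [SCHH] builds on Chen and Huang (2024). Our gradient dominance argument is the usual one of Kakade and Langford (2002) and Agarwal et al. (2021). Its non-rectangular form is due to Li, Kuhn and Sutter (2023). Li, Hu, Kuhn and Li (2026) obtain $\tilde O(\epsilon^{-2})$ samples for s-rectangular mixture sets with a different algorithm. We know of no other proof of the theorem of [SCHH].

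**Moreau Envelopes.** The envelope as a potential comes from Davis and Drusvyatskiy (2019). It was applied to best-response oracles by Jin et al. (2020), to Markov games by Daskalakis et al. (2020), and to RMDPs by Li, Kuhn and Sutter (2023), among others. Two works are closest to our projected gradient analysis. Kitamura et al. (2026) descend on the policy and obtain $O(\epsilon^{-4})$ iterations when the worst-case kernel is unique. Fatkhullin et al. (2024) obtain $\tilde O(\epsilon^{-3})$ under hidden convexity.

**Other Ingredients.** Xiao (2022) uses the scalar recursion under gradient dominance. The Frank–Wolfe step rule is analyzed by Lacoste-Julien (2016). Sampling at geometric times is standard (Agarwal et al., 2021), and the average-reward reduction follows Wang et al. (2022). Our contribution is to show that these tools suffice for the theorem.

## 3 Formulation

### 3.1 Entropy-Regularized Robust MDPs

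The action set $\mathcal A$ is finite, rewards $r(s,a)$ lie in $[0,1]$, and $\rho$ is the given initial distribution. Policies are $\pi_\theta$ with $\theta\in\Theta$. Kernels are $P_\xi(s'|s,a)=\langle\phi(s,a,s'),\xi\rangle$ with $\xi\in\Xi\subset\mathbb R^{d_p}$. Both parameter sets are compact and convex. The state space $\mathcal S$ may be infinite, with sums read as integrals if it is continuous.

Fix $\tau\ge0$ with $\tau\log|\mathcal A|\le1$. The regularized reward is
$$\bar r_\theta(s,a)=r(s,a)+\tau\,\mathrm{Ent}(\pi_\theta(\cdot|s))\in[0,2].$$
Let $V_{\theta,\xi}\in[0,2h]$ be its discounted value function, and let $d_{\theta,\xi}$ be the normalized discounted state visitation distribution. Put
$$J_\tau(\theta,\xi)=\mathbb E_\rho V_{\theta,\xi},\qquad F(\xi)=\max_\theta J_\tau(\theta,\xi),\qquad \Delta(\xi)=F(\xi)-\min_\Xi F .$$
We write $J$ for $J_\tau$. The unregularized return is $J_0$.

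### 3.2 Assumptions

**Assumption 3.1 (Policies).** We have $\|\nabla_\theta\log\pi_\theta(a|s)\|\le G_1$. For each $\xi$, all maximizers of $J(\cdot,\xi)$ induce the same policy.

**Assumption 3.2 (Kernels).** For all arguments, $\|\phi(s,a,s')\|\le W P_\xi(s'|s,a)$ and $d_{\theta,\xi'}\le D\,d_{\theta,\xi}$.

The hypotheses of [SCHH] imply both. In particular, their feature bound $C_\phi$ and minimum transition probability $p_{\min}$ give $W=\sqrt{d_p}\,C_\phi/p_{\min}$.

Let $R$ bound the diameter of $\Xi$. We take $W,D,R\ge1$ and set
$$\kappa=DR,\qquad \ell=2W^2h^3,\qquad G=3Wh^2 .$$
The notation $O(\cdot)$ hides $W,D,R,G_1,d_p$ and $|\mathcal A|$. The notation $\tilde O(\cdot)$ also hides logarithms, which the final bounds of [SCHH] suppress too.

## 4 Optimization of Transition Kernel Parameters

### 4.1 Gradient Dominance

Fix $(\theta,\xi)$ and write $V=V_{\theta,\xi}$ and $d=d_{\theta,\xi}$. For $z\in\Xi$ define
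$$b_z(s)=\gamma\sum_{a,s'}\pi_\theta(a|s)\,(P_\xi-P_z)(s'|s,a)\,V(s'),$$
$$\nabla J(\theta,\xi)=\gamma h\,\mathbb E_{s\sim d,\,a\sim\pi_\theta}\sum_{s'}\phi(s,a,s')V(s').$$
Thus $\langle\nabla J,\xi-z\rangle=h\,\mathbb E_d b_z$. The *degree of non-rectangularity* is
$$\delta_\Xi=\sup_{\theta,\xi}\ h\Big(\mathbb E_d\max_{z\in\Xi} b_z-\max_{z\in\Xi}\mathbb E_d b_z\Big).$$
It is the extra linearized decrease available in the s-rectangular hull of the uncertainty set. It vanishes for s-rectangular sets, where the statewise maximizers combine into one admissible kernel.

**Lemma 4.1 (Expansion and Gradient Dominance).** For all $\theta,\xi,z$,
$$|J(\theta,z)-J(\theta,\xi)-\langle\nabla J(\theta,\xi),z-\xi\rangle|\le\ell\|z-\xi\|^2,\tag{1}$$
$$J(\theta,\xi)-J(\theta,z)\le D\Big(\max_{z'\in\Xi}\langle\nabla J(\theta,\xi),\xi-z'\rangle+\delta_\Xi\Big).\tag{2}$$

### 4.2 Regularity in the Policy

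Draw independent times $i,j$ with $\Pr(i=t)=\Pr(j=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Run $\pi_\theta$ in $P_\xi$ from $s_0\sim\rho$ up to time $i+j+1$, and set
$$Y=h\,\bar r_\theta(s_i,a_i),\qquad X=\gamma h^2\,\frac{\phi(s_i,a_i,s_{i+1})}{P_\xi(s_{i+1}|s_i,a_i)}\,\bar r_\theta(s_{i+j+1},a_{i+j+1}).$$

**Lemma 4.2 (Rollout).** We have $\mathbb EY=J$, $\mathbb EX=\nabla J$, $0\le Y\le2h$ and $\|X\|\le2Wh^2$. The rollout draws $2h$ actions on average. Both $J$ and $\nabla J$ are $5WG_1h^3$-Lipschitz in $\theta$.

### 4.3 The Outer Objective

Let $\nabla F(\xi)=\nabla J(\theta^*,\xi)$ for a maximizer $\theta^*$ at $\xi$. By Assumption 3.1, the choice of maximizer does not matter.

**Lemma 4.3 (Outer Objective).** For $\xi,z\in\Xi$, the directional derivative of $F$ at $\xi$ along $z-\xi$ is $\langle\nabla F(\xi),z-\xi\rangle$. Moreover,
$$F(z)\ge F(\xi)+\langle\nabla F(\xi),z-\xi\rangle-\ell\|z-\xi\|^2,\tag{3}$$
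$$\Delta(\xi)\le D\Big(\max_{z\in\Xi}\langle\nabla F(\xi),\xi-z\rangle+\delta_\Xi\Big).\tag{4}$$

The three lemmas are proved in Appendix A.

## 5 Algorithms

As in Section 5.1 of [SCHH], a **policy oracle** returns $\theta_k\in\Theta$ within distance $\epsilon_\theta$ of a maximizer of $J(\cdot,\xi_k)$. Let $T$ be its sample cost per call. An estimator then returns a gradient estimate $v_k$ and a value estimate $\hat J_k$. This section applies to any estimator for which, with some $0<e\le h$,
$$\|v_k-\nabla F(\xi_k)\|\le e,\qquad|\hat J_k-F(\xi_k)|\le e\qquad(0\le k<K).\tag{5}$$

### 5.1 Projected Gradient Descent for S-Rectangular Sets

**Algorithm 1.** Iterate $\xi_{k+1}=\mathrm{Proj}_\Xi(\xi_k-\beta v_k)$. Return the pair $(\tilde\theta,\tilde\xi)=(\theta_k,\xi_k)$, $k<K$, with the smallest $\hat J_k$.

**Theorem 5.1.** Suppose $\delta_\Xi=0$ and (5) holds. With $\beta=e^2/(4\ell G^2)$ and $K=\lceil80\kappa\ell G^2/e^3\rceil$, we have $\Delta(\tilde\xi)\le7\kappa e$.

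*Proof sketch.* By (3), each step moves toward the proximal point of $\xi_k$. Applying (4) at that point shows that the Moreau envelope drops by order $\beta\Delta(\xi_k)^2$. The full proof is in Appendix B.

### 5.2 Frank–Wolfe for Non-Rectangular Sets

As in [SCHH], this algorithm assumes a finite curvature constant $C_f>0$:
$$F(\xi+t(z-\xi))\le F(\xi)+t\langle\nabla F(\xi),z-\xi\rangle+\tfrac12C_ft^2\qquad(\xi,z\in\Xi,\ 0\le t\le1).$$

**Algorithm 2.** Choose $z_k\in\arg\min_{z\in\Xi}\langle v_k,z\rangle$ and set
$$\hat g_k=\langle v_k,\xi_k-z_k\rangle,\qquad t_k=\min\{1,\hat g_k/C_f\},\qquad\xi_{k+1}=\xi_k+t_k(z_k-\xi_k).$$
Return $\tilde\xi=\xi_K$ and the last policy parameter $\tilde\theta$.

**Theorem 5.2.** Suppose (5) holds. With $K=\lceil2D(C_f+h)/e\rceil$, we have $\Delta(\tilde\xi)\le6\kappa e+D\delta_\Xi$.

*Proof sketch.* By (4), each step decreases $\Delta-D\delta_\Xi$ by a multiple of its square, until it reaches the noise level. The full proof is in Appendix B.

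## 6 Stochastic Gradient Estimation

Let $(v_k,\hat J_k)$ be the average of $n$ independent copies of $(X,Y)$ at $(\theta_k,\xi_k)$.

**Lemma 6.1 (Sample Average).** For a suitable $n=O(h^4\epsilon_{\rm grad}^{-2}\log(2K/\alpha))$, with probability at least $1-\alpha$, all $v_k$ and $\hat J_k$ are within $\epsilon_{\rm grad}$ of $\nabla J(\theta_k,\xi_k)$ and $J(\theta_k,\xi_k)$. On that event, (5) holds whenever $\epsilon_{\rm grad}+5WG_1h^3\epsilon_\theta\le e$. The expected cost per iteration is $N=\tilde O(h^5\epsilon_{\rm grad}^{-2})$.

The proof is in Appendix C.

## 7 Global Convergence Guarantees

**Theorem 7.1 (Discounted Sample Complexity).** Suppose Assumptions 3.1 and 3.2 hold. Let $0<\epsilon\le h$ and $e=\epsilon/(14\kappa)$, and choose
$$\tau\log|\mathcal A|\le\frac{\epsilon}{2h},\qquad\epsilon_\theta\le\frac{e}{10WG_1h^3},\qquad\epsilon_{\rm grad}\le\frac e2 .$$
Run Algorithm 1 on an s-rectangular set, or Algorithm 2 on any set, with the parameters of Section 5. With probability at least $1-\alpha$, for every $\theta\in\Theta$ and in particular for $\theta=\tilde\theta$,
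$$J_0(\theta,\tilde\xi)-\min_{\xi\in\Xi}\max_{\theta'\in\Theta}J_0(\theta',\xi)\le\epsilon+D\delta_\Xi.\tag{6}$$
The expected number of samples is at most $K(T+N)$, where $K=O(\epsilon^{-3}h^7)$ for Algorithm 1 and $K=O((C_f+h)/\epsilon)$ for Algorithm 2.

The choices of [SCHH], namely $\tau,\epsilon_{\rm grad}=\Theta(\epsilon/h)$ and $\epsilon_\theta=\Theta(\epsilon/h^4)$, are admissible. With these and their oracle price $T=O(\epsilon^{-2}h^{10})$,
$$T_{\rm total}=\begin{cases}\tilde O(\epsilon^{-5}h^{17}),&\text{Algorithm 1},\\ \tilde O((C_f+h)\,\epsilon^{-3}h^{10}),&\text{Algorithm 2}.\end{cases}$$

These bounds imply those of [SCHH], whose Frank–Wolfe count tacitly takes $C_f\gtrsim1$. Their model tolerance $\epsilon_{\rm model}$ plays no role, because their conclusion, like (6), involves only $\Xi$. Three further points matter for the comparison.

1. **Non-rectangularity.** [SCHH] add the residual $hD\delta_\Xi$ in the sentence following their theorem. Ours omits the factor $h$. We use the definition of Li, Kuhn and Sutter (2023). The formula printed in [SCHH] minimizes over base points and takes a rectangular set "within" $\Xi$. Their argument needs the supremum and the enclosing hull.
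2. **Tuning.** The update rules are those of [SCHH]. The estimator, and the step size and output index of Algorithm 1, are ours. Their step $1/(2L_F)$ requires a Lipschitz constant $L_F$ for $\nabla F$, which need not exist.
3. **The oracle's price.** [SCHH] derive $T$ from a natural policy gradient (NPG) guarantee on the *value* error. That step needs the converse of their Lipschitz bound, and we do not claim that NPG achieves the *parameter* error $\epsilon_\theta$ at this price. Appendix E shows that some oracle does under their hypotheses. It also shows that value accuracy suffices for Algorithm 1 under further conditions, but does not suffice for Algorithm 2.

For the average-reward problem, assume the chains are finite and ergodic, with gain $g(\theta,\xi)$. Let $H\ge1$ bound, for every $\xi$, the bias span of a gain-optimal policy in the class. Assume that this policy satisfies the average-reward optimality equation, as in the reduction of Wang et al. (2022) invoked by [SCHH]. Alternatively, assume that $H$ also bounds the bias span of a maximizer of $J_0(\cdot,\xi)$.

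**Corollary 7.2 (Average-Reward Sample Complexity).** Let $0<\epsilon\le1$ and $h=3H/\epsilon$. Run Algorithm 2 as in Theorem 7.1 with discounted accuracy $\epsilon_\gamma=H$. With probability at least $1-\alpha$,
$$g(\tilde\theta,\tilde\xi)-\min_\xi\max_\theta g(\theta,\xi)\le\epsilon+D\delta_\Xi/h .$$
At the price $T=O(\epsilon_\gamma^{-3}h^{8.5})$ that [SCHH] use in this case, the total is $\tilde O(C_f\epsilon^{-8.5}H^{4.5}+\epsilon^{-9.5}H^{5.5})$, compared with their $O(C_f^2\epsilon^{-10.5}H^{5.5})$.

Both results are proved in Appendix D.

## 8 Conclusion

The best-response value inherits a quadratic lower bound and gradient dominance from the fixed-policy return. These two facts drive projected gradient descent. Gradient dominance and the assumed curvature drive Frank–Wolfe. Since the gradient is the mean of a bounded random vector, Hoeffding's inequality supplies the statistical analysis.

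## A Properties of the Objective

**Proof of Lemma 4.1.** Fix $\theta$. View $P_\xi$ as the state-to-state operator under $\pi_\theta$, and put $U_\xi=(I-\gamma P_\xi)^{-1}$. Then $\rho U_\xi=h\,d_{\theta,\xi}$. In the supremum operator norm, $\|U_\xi\|\le h$ and $\|P_\xi-P_z\|\le W\|\xi-z\|$.

Subtracting the two Bellman equations gives $V_{\theta,\xi}-V_{\theta,z}=U_zb_z$. Hence
$$J(\theta,\xi)-J(\theta,z)=\rho U_zb_z,\qquad\text{while}\qquad\langle\nabla J(\theta,\xi),\xi-z\rangle=\rho U_\xi b_z .$$
The difference of these is $\gamma\rho U_z(P_z-P_\xi)U_\xi b_z$. Since $\|b_z\|_\infty\le2hW\|\xi-z\|$, this proves (1).

Let $b^*=\max_zb_z$ pointwise. Because $b^*\ge b_\xi=0$,
$$\rho U_zb_z\le\rho U_zb^*\le D\,\rho U_\xi b^*\le D\big(\max_{z'}\rho U_\xi b_{z'}+\delta_\Xi\big).$$
This is (2). ∎

**Proof of Lemma 4.2.** The state $s_i$ has law $d_{\theta,\xi}$, so $\mathbb EY=J$. Given $(s_i,a_i,s_{i+1})$, the mean of $h\,\bar r_\theta(s_{i+j+1},a_{i+j+1})$ is $V_{\theta,\xi}(s_{i+1})$. Averaging over $s_{i+1}$ cancels the denominator of $X$, so $\mathbb EX=\nabla J$. The bounds on $X$ and $Y$ are immediate, and $\mathbb E(i+j+2)=2h$.

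Let $u=G_1\|\theta-\theta'\|$. We have $\nabla\pi=\pi\nabla\log\pi$ and $\nabla\mathrm{Ent}=-\sum_a\pi\log\pi\,\nabla\log\pi$. Integrating along the segment from $\theta$ to $\theta'$ gives
$$\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_1\le u,\qquad|\bar r_\theta-\bar r_{\theta'}|\le u\,\tau\log|\mathcal A|\le u .$$
Couple the two rollouts, with the same $i,j$, so that they agree until their actions first differ. Each action separates them with probability at most $u/2$, so they separate with probability at most $hu$. Therefore
$$\mathbb E\|X-X'\|\le Wh^2u+4Wh^2\cdot hu,\qquad\mathbb E|Y-Y'|\le hu+2h\cdot hu .$$
Both are at most $5Wh^3u$. ∎

**Proof of Lemma 4.3.** Apply (1) and (2) at $\theta^*$, and use $F\ge J(\theta^*,\cdot)$ with equality at $\xi$. This gives (3) and (4).

The derivative follows by the argument of Danskin (1967). Let $\theta_t$ be a maximizer at $\xi_t=\xi+t(z-\xi)$. Then
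$$J(\theta^*,\xi_t)-J(\theta^*,\xi)\le F(\xi_t)-F(\xi)\le J(\theta_t,\xi_t)-J(\theta_t,\xi).$$
By (1) and Lemma 4.2, $J$ is jointly continuous. So every limit point of $\theta_t$ as $t\downarrow0$ is a maximizer at $\xi$. Compactness and Lemma 4.2 then give $\nabla J(\theta_t,\xi)\to\nabla F(\xi)$. Divide by $t$ and apply (1) to both outer terms. ∎

## B Convergence of the Algorithms

Both proofs use the following fact:
$$\text{if }x_0,\dots,x_K>0\text{ and }x_{k+1}\le x_k-x_k^2/B\text{ for all }k<K,\text{ then }x_K<B/K.\tag{7}$$
Indeed, $1/x_{k+1}-1/x_k\ge x_k/(Bx_{k+1})\ge1/B$.

**Proof of Theorem 5.1.** Let $\Lambda=4\ell$ and
$$M(\xi)=\min_{y\in\Xi}\{\Delta(y)+\Lambda\|y-\xi\|^2\},$$
so that $0\le M\le\Delta$. Fix $k$ and let $y$ attain $M(\xi_k)$. Put $u=\|y-\xi_k\|$ and $\omega=F(\xi_k)-F(y)$. Minimality gives $\omega\ge\Lambda u^2$.

Projection is nonexpansive and $\|v_k\|\le G$. Using $y$ as a candidate in $M(\xi_{k+1})$ therefore gives
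$$M(\xi_{k+1})\le M(\xi_k)-\Lambda\beta\big(2\langle v_k,\xi_k-y\rangle-\beta G^2\big).\tag{8}$$
By (3), (5) and $eu\le\ell u^2+e^2/(4\ell)$,
$$\langle v_k,\xi_k-y\rangle\ge\omega-\ell u^2-eu\ge\frac\omega2-\frac{e^2}{4\ell}.$$
With our choice of $\beta$, (8) becomes
$$M(\xi_{k+1})\le M(\xi_k)-\beta(4\ell\omega-3e^2).\tag{9}$$

First-order optimality of $y$ gives $\langle\nabla F(y),y-z\rangle\le2\Lambda uR$ for all $z\in\Xi$. By (4), $\Delta(y)\le8\kappa\ell u\le4\kappa\sqrt{\ell\omega}$. Since $\omega\le2h\le\ell$,
$$\Delta(\xi_k)=\omega+\Delta(y)\le5\kappa\sqrt{\ell\omega}.\tag{10}$$

Suppose $\Delta(\xi_k)>5\kappa e$ for all $k<K$, and let $x_k=M(\xi_k)+5\kappa e$. For $k<K$ we have $x_k\le2\Delta(\xi_k)$, so (9) and (10) give
$$x_{k+1}\le x_k-\frac{\beta\,\Delta(\xi_k)^2}{25\kappa^2}\le x_k-\frac{\beta x_k^2}{100\kappa^2}.$$
By (7), $x_K<100\kappa^2/(\beta K)\le5\kappa e$, contradicting $M\ge0$. So some $k<K$ has $\Delta(\xi_k)\le5\kappa e$. Selecting by $\hat J_k$ loses at most a further $2e$. ∎

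**Proof of Theorem 5.2.** Let $x_k=\Delta(\xi_k)-D\delta_\Xi$. By (4) and (5), $\hat g_k\ge x_k/D-eR$. The curvature bound and $0\le C_ft_k\le\hat g_k$ give
$$x_{k+1}\le x_k-t_k(\hat g_k/2-eR).$$
In particular, $x_{k+1}\le x_k+eR$ always.

If $x_k>5\kappa e$, then $eR\le x_k/(5D)$ and $\hat g_k\ge4x_k/(5D)$. Since $x_k\le2h$, we also have $t_k\ge x_k/(2D(C_f+h))$. Hence
$$x_{k+1}\le x_k-\frac{x_k^2}{10D^2(C_f+h)} .$$
By (7), some $k\le K$ has $x_k\le5\kappa e$. From then on, the sequence decreases whenever it exceeds $5\kappa e$, and otherwise rises by at most $eR$. So $x_K\le6\kappa e$. ∎

## C Stochastic Gradient Estimation

**Proof of Lemma 6.1.** Given the past, the $n$ rollouts at iteration $k$ are independent and unbiased. Each of the $d_p+1$ coordinates of $(X,Y)$ is bounded in absolute value by $2Wh^2$. By Hoeffding's inequality, a coordinate of the average errs by more than $\epsilon_{\rm grad}/\sqrt{d_p}$ with probability at most
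$$2\exp\big(-n\epsilon_{\rm grad}^2/(8d_pW^2h^4)\big).$$
Take a union bound over coordinates and iterations. The Lipschitz bound in Lemma 4.2 then gives (5). The expected cost is at most $2hn$. ∎

## D Global Convergence Guarantees

**Proof of Theorem 7.1.** By Lemma 6.1, (5) holds with probability at least $1-\alpha$. Theorem 5.1 or 5.2 then gives $\Delta(\tilde\xi)\le\epsilon/2+D\delta_\Xi$. Also $J_0\le J_\tau\le J_0+\epsilon/2$. So for every $\theta$,
$$J_0(\theta,\tilde\xi)\le F(\tilde\xi)\le\min_\Xi F+\frac\epsilon2+D\delta_\Xi\le\min_\xi\max_{\theta'}J_0(\theta',\xi)+\epsilon+D\delta_\Xi .$$
The iteration counts follow from $\ell G^2=O(h^7)$ and $e=\Theta(\epsilon)$. For $\epsilon_{\rm grad}=\Theta(\epsilon/h)$ we have $N=\tilde O(\epsilon^{-2}h^7)$, so $T+N=\tilde O(\epsilon^{-2}h^{10})$. ∎

**Proof of Corollary 7.2.** Suppose a policy's reward $r$ and state kernel $P$ satisfy $r+Pw\le c+w$, where $c$ is a constant and $w$ has span at most $H$. Then
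$$(I-\gamma P)^{-1}r\le hc+w-(1-\gamma)(I-\gamma P)^{-1}Pw\le hc+H,$$
because $(1-\gamma)(I-\gamma P)^{-1}P$ is stochastic. If $r+Pw=c+w$, the same formula gives the lower bound $hc-H$.

Apply the lower bound to the gain-optimal policy. Apply the upper bound to a maximizer of $J_0(\cdot,\xi)$, using the optimal bias under the first hypothesis and its own bias under the second. For every $\xi$ this yields
$$\big|\max_\theta J_0(\theta,\xi)-h\max_\theta g(\theta,\xi)\big|\le H .$$
By (6), the average-reward error is at most $(3H+D\delta_\Xi)/h=\epsilon+D\delta_\Xi/h$. The cost is $K(T+N)=\tilde O((C_f+h)H^{-4}h^{8.5})$. Substitute $h=3H/\epsilon$. ∎

## E The Policy Oracle

The proofs above do not use this appendix.

### E.1 An Oracle Within the Stated Price

[SCHH] assume $P_\xi(s'|s,a)\ge p_{\min}$ and treat $p_{\min}$ as a constant, so $|\mathcal S|\le1/p_{\min}$. Their estimator reads $r$ and $\phi$ at each sampled transition.

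Under uniformly random actions, any given triple $(s,a,s')$ occurs in each block of two transitions with conditional probability at least $p_{\min}^2/|\mathcal A|$. So $\tilde O(|\mathcal A|p_{\min}^{-2})$ samples reveal all of $r$ and $\phi$ with high probability. Maximizing over $\Theta$ then needs no further samples.

The totals in Theorem 7.1 are therefore attained under the hypotheses of [SCHH] alone. This oracle may be computationally expensive, so we next consider one that is accurate only in value.

### E.2 Value Accuracy Suffices for Algorithm 1

Here constants may also depend on $p_{\min}$ and on the conditioning of the features.

**Theorem E.1.** Let the uncertainty set be s-rectangular, with $P_\xi\ge p_{\min}$ and $\xi\mapsto P_\xi$ injective on $\Xi$. Let $\gamma\ge1/2$, $\tau=0$ and $0<\epsilon\le h$, and let $c>0$ be a small enough constant. Suppose that for every $\xi$ the oracle returns a policy in the class whose return is within $\eta=c\epsilon h^{-2}$ of the optimum over all policies. Then Algorithm 1, with $\epsilon_{\rm grad}=c\epsilon/h$, $\beta=c\epsilon h^{-6}$ and a suitable $K=O(\epsilon^{-2}h^6)$, satisfies (6) with probability at least $1-\alpha$. Assumption 3.1 is not needed.

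*Proof.* Let $\mathcal T_z$ be the Bellman optimality operator of $P_z$, with fixed point $V_z^*$, and let $\mathcal T^\pi_z$ be the Bellman operator of a policy $\pi$. In this proof $F(z)=\rho V_z^*$, which is within $\eta$ of the optimum over the class. The letter $C$ denotes constants independent of $c$.

Every visitation distribution satisfies $d\ge q:=p_{\min}/2$. For every $V$,
$$J_0(\pi,z)-\rho V=h\,\mathbb E_{d_{\pi,z}}[\mathcal T^\pi_zV-V].\tag{11}$$
For any $\Lambda>0$, define $M,y,u,\omega$ at $\xi=\xi_k$ as in Appendix B. Put $V=V_y^*$ and $\Gamma_z=\mathcal T_zV-V$. Applying (11) to a policy greedy for $V$ and to an optimal policy gives visitation distributions $d',d''$ with
$$h\,\mathbb E_{d'}\Gamma_z\le F(z)-F(y)\le h\,\mathbb E_{d''}\Gamma_z.\tag{12}$$

*Step 1: $h\Gamma_z(s)\ge-C\Lambda u\|z-y\|$ for all $z,s$.* We may assume $\Gamma_z(s)<0$. By rectangularity, some $w\in\Xi$ has the transitions of $z$ at $s$ and those of $y$ elsewhere. Injectivity and equivalence of norms give $\|w-y\|\le C\|z-y\|$.

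Let $y_t=y+t(w-y)$. Then $\Gamma_{y_t}$ vanishes off $s$, and convexity gives $\Gamma_{y_t}(s)\le t\Gamma_z(s)$. By minimality of $y$ and (12),
$$-2\Lambda ut\|w-y\|-O(t^2)\le F(y_t)-F(y)\le hqt\,\Gamma_z(s).$$
Divide by $t$ and let $t\downarrow0$.

*Step 2: consequences.* Taking $z$ to minimize $F$, Step 1 and (12) give $\Delta(y)\le C\Lambda u$. Hence
$$\Delta(\xi)\le\omega+C\sqrt{\Lambda\omega}.\tag{13}$$
Taking $z=\xi$ gives $h\Gamma_\xi\ge-C\omega$. Since $h\,\mathbb E_{d'}\Gamma_\xi\le\omega$ and $d'\ge q$, it follows that $\|V_\xi^*-V\|_\infty\le h\|\Gamma_\xi\|_\infty\le C\omega$.

Let $\pi$ be the oracle's policy. By (11), the nonnegative function $V^*_\xi-\mathcal T^\pi_\xi V^*_\xi$ has mean at most $\eta/h$ under $d_{\pi,\xi}$. So $\|V_{\pi,\xi}-V_\xi^*\|_\infty\le\eta/q$.

Now replace $V_{\pi,\xi}$ by $V$ in the definition of $\nabla J$, and use $\mathcal T_y^\pi V\le V$ and (11). For some constant $C_1\ge1$,
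$$\begin{aligned}\langle\nabla J(\pi,\xi),\xi-y\rangle&\ge h\,\mathbb E_{d_{\pi,\xi}}[\mathcal T^\pi_\xi V-\mathcal T^\pi_yV]-C_1hu(\omega+\eta)\\&\ge\omega-\eta-C_1hu(\omega+\eta).\end{aligned}\tag{14}$$

*Step 3: halving the error.* Work on the event that all estimates are $\epsilon_{\rm grad}$-accurate. Suppose an iterate has $\Delta\le m$, where $\epsilon/2\le m\le h$. Choose $\Lambda=4C_1^2h^2m$. At that iterate $M\le m$.

Whenever $M(\xi_k)\le m$ and $\Delta(\xi_k)>m/2$, we have $C_1hu\le1/2$, and (13) gives $\omega\ge m/(Ch^2)$. For small $c$, (8) and (14) then give
$$M(\xi_k)-M(\xi_{k+1})\ge\Lambda\beta\big(\omega-3\eta-2\epsilon_{\rm grad}u-\beta G^2\big)\ge\beta m^2/C .$$
So an iterate with $\Delta\le m/2$ appears within $O(1/(\beta m))$ steps. Summing over $m=h,h/2,\dots$, we reach $\Delta\le\epsilon/2$ within $O(1/(\beta\epsilon))$ steps. Selecting the output and passing back to the class lose at most $3\eta+2\epsilon_{\rm grad}\le\epsilon/2$. ∎

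Mondal and Aggarwal (2024) assume bounded Lipschitz scores on $\mathbb R^d$, a uniformly nondegenerate Fisher matrix, and transferred compatible approximation error at most $\epsilon_{\rm bias}$. They show that with $O(h^6\eta^{-2})$ samples, a uniformly random iterate of accelerated NPG has expected suboptimality at most $\sqrt{\epsilon_{\rm bias}}+\eta$ among all policies.

Suppose these hypotheses hold uniformly in $\xi$, with $\sqrt{\epsilon_{\rm bias}}$ a small enough multiple of $\eta$. Markov's inequality, logarithmically many repetitions and selection by rollouts then give the oracle of Theorem E.1 with high probability. The total with NPG is $\tilde O(\epsilon^{-4}h^{16})$.

### E.3 Two Counterexamples

Both examples have states $\{0,1\}$, uniform $\rho$ and a uniform transition from state 1. Only state 0 is uncertain, so the sets are s-rectangular. If the chain moves from 0 to 1 with probability $\frac12+x$, then $d(0)=1/(2(1+\gamma x))$. The kernels are affine in $\xi$, and appending a constant coordinate makes them linear.

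**Example E.2 ($\nabla F$ need not be Lipschitz).** An action consists of three bits. Under $\pi_\theta$ they are independent with means $\frac12+\theta$, $\frac12-\theta^4$ and $p(\theta)$, where $\theta$ ranges over a small interval around 0. The implicit function theorem gives a smooth $p$ with $p(0)=\frac14$ that keeps the entropy constant.

Let $r=(s+a_2)/2$ and $P_\xi(1|0,a)=\frac12+\xi(a_1-\frac12)$ for $|\xi|\le\frac12$. Then
$$J_\tau(\theta,\xi)=\text{const}-h\Big(\frac1{4(1+\gamma\xi\theta)}+\frac{\theta^4}2\Big).$$
This is strictly concave in $\theta$, and the stated assumptions of Lemma 4.5 of [SCHH] hold. Yet for every $\tau$, both the maximizer and $F'(\xi)$ are of order $\xi^{1/3}$ as $\xi\downarrow0$.

**Example E.3 (Value accuracy does not suffice for Algorithm 2).** Take two actions, tabular softmax policies, $r=s$, $\gamma=\frac12$ and $P_\xi(1|0,a)=\frac12+\xi_a$. For small $\sigma>0$, let $\Xi$ be the triangle with vertices $\pm(\frac14,-\frac14)$ and $(-\sigma,-\sigma)$. For small $\tau>0$, the gradient $\nabla J$ is a positive multiple of $(\pi_1,\pi_2)=\pi(\cdot|0)$.

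Let the oracle return the regularized optimal policy $\pi^*$, with $|\pi_1-\pi_2|$ raised to $5\sigma$ if it is smaller, keeping the preferred action. The loss in value is $\tau h\,\mathbb E_d\mathrm{KL}(\pi\|\pi^*)=O(\tau\sigma^2)$.

With exact gradients, the linear minimization always selects one of $\pm(\frac14,-\frac14)$. Iterates that start on the edge between these vertices never leave it. On that edge $x\ge0$, so $J_0$ exceeds the minimax value by at least $\sigma/2$. For $\sigma=4\epsilon$ and $\tau=\Theta(\epsilon)$, conclusion (6) fails although the oracle's value error is $O(\epsilon^3)$.

## F Limitations and Future Work

Like the theorem of [SCHH], conclusion (6) certifies the returned kernel. It does not assert that the returned policy is robustly optimal. The main remaining question concerns the oracle: we do not know a computationally efficient one that meets the parameter accuracy needed by Frank–Wolfe, at the stated price, for general policy classes.
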